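# A Short Convergence Proof for an Interior-Point Algorithm with Noisy Function and Derivative Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the convergence theorem of Curtis, Dezfulian, and Waechter for an interior-point algorithm with noisy function and derivative values. One telescoping argument selects infinitely many iterations, and both conclusions of the theorem are verified directly at those iterations. The required properties of the search direction follow from writing its normal and tangential components as fixed points of contractions. One of the original assumptions is shown to be unnecessary, and the error in the search direction is shown to be linear in the noise.

## 1 Introduction

When function and derivative values carry bounded errors, an optimization algorithm can only be expected to reach points that are stationary up to a level set by those errors. Line-search methods achieve this by relaxing the Armijo condition. This has been done for unconstrained problems [1], and for sequential quadratic programming (SQP) methods with equality constraints [2, 8] or inequality constraints [7].

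Curtis, Dezfulian, and Waechter [3] carried out this program for the interior-point method of [5]. Their main result, Theorem 1 of [3], states that for a fixed barrier parameter a noiseless stationarity measure falls below an explicit threshold. We know of no proof other than the original one, which is preceded by twenty-one lemmas and three corollaries.

Much of that proof compares noisy and noiseless steps. The normal steps are compared through a change of variables with matrix square roots, following [2]. The tangential steps are compared through augmented Hessians and a perturbation theorem for oblique projectors, which requires an extra hypothesis [3, Assumption 4.4]. Each of the theorem's two conclusions then has its own line-search analysis and its own argument by contradiction.

### 1.1 Contributions

We prove the theorem from three lemmas and one corollary, including the existence of all constants in its statement. No result of [3] and no perturbation theorem is invoked. There are two main simplifications.

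First, the iteration is selected before any noisy quantity is compared with its noiseless counterpart. Telescoping the *noisy* merit function yields infinitely many iterations with a small predicted decrease. The first conclusion holds at each of them, and the second is a term-by-term consequence of the first.

Second, both components of the step are fixed points of projected gradient maps with a common contraction factor. This one fact gives the Cauchy decrease, the boundedness of the step, and its Lipschitz dependence on the data. Assumption 4.4 of [3] is not needed. The error in the step is linear in the noise, whereas the estimate in [3] contains the square root of the Jacobian noise.

Several ingredients are borrowed. Sensitivity analysis through a projection fixed point is a classical technique; see Dafermos [6]. The estimate for orthogonal projectors is also classical [9]. It is used in [8] for a noisy SQP method with no trust region and a Hessian that is a multiple of the identity. Shifting the objective to allow for a changing merit parameter is standard, and appears with noise in [7, Theorem 3.8]. The Taylor estimate and the way the merit parameter is bounded follow [3, 4, 5]. For their own algorithms, [7, 8] also obtain infinitely many good iterations, and [2] also avoids a hypothesis comparing noisy and noiseless null spaces.

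### 1.2 Notation

We mostly keep the notation of [3]. A bar marks a noiseless quantity, $\|\cdot\|$ is the 2-norm, $e$ is a vector of ones, and $S:=\operatorname{diag}(s)$.

Once a bound $M$ on the data has been fixed, $a\lesssim b$ means $a\le Cb$, and $O(b)$ denotes a term of norm at most $Cb$. Here $C$ depends only on $M$, on $(\mu,L_g,L_J)$ from Section 2, and on the seven parameters of Algorithm 1.

### 1.3 Outline

Sections 2 and 3 recall the problem and the algorithm. Section 4 contains the proof, and Section 5 concludes.

## 2 Problem Description

Let $\bar f_0:\mathbb R^n\to\mathbb R$ and $\bar c_I:\mathbb R^n\to\mathbb R^q$. For fixed $\mu>0$, the barrier subproblem for minimizing $\bar f_0$ subject to $\bar c_I\le0$ is
$$
\min_{z=(x,s),\ s>0}\ \bar f(z):=\bar f_0(x)-\mu\sum_{i=1}^q\log s^{(i)}\quad\text{s.t.}\quad \bar c(z):=\bar c_I(x)+s=0 .
$$
With $\bar g_0:=\nabla\bar f_0$ and $\bar J_I:=\nabla\bar c_I^T$, its scaled derivatives are
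$$
\bar g(z):=\begin{bmatrix}\bar g_0(x)\\-\mu e\end{bmatrix},\qquad \bar J(z):=\begin{bmatrix}\bar J_I(x)&S\end{bmatrix}.
$$
The algorithm sees only deterministic approximations $(f_0,g_0,c_I,J_I)$. These define $(f,g,c,J)$ by the same formulas.

**Assumption 2.1.** *An open convex set $\mathcal X\subseteq\mathbb R^n$ contains the iterates and the trial points of the line search. On $\mathcal X$, the functions $\bar f_0$ and $\bar c_I$ are continuously differentiable, $\bar f_0\ge f_{\inf}$, and $\bar c_I$, $\bar g_0$, $\bar J_I$ are bounded. The derivatives $\bar g_0$ and $\bar J_I$ are Lipschitz on $\mathcal X$ with constants $L_g,L_J>0$. For some $\epsilon_f,\epsilon_g,\epsilon_c,\epsilon_J>0$, throughout $\mathcal X$,*
$$
|f_0-\bar f_0|\le\epsilon_f,\quad\|g_0-\bar g_0\|\le\epsilon_g,\quad\|c_I-\bar c_I\|\le\epsilon_c,\quad\|J_I-\bar J_I\|\le\epsilon_J .
$$

The same error bounds then hold for $(f,g,c,J)$. The inclusion of trial points is implicit in [3], whose Lemmas 4.14 and 4.21 apply the Lipschitz and error bounds at those points.

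## 3 Algorithm Description

Consider data $(g,c,J,W)$, where $J$ has full row rank and $W$ is symmetric and positive definite on $\operatorname{null}(J)$. The *normal step* $v$ is the unique solution of
$$
\min_{v\in\operatorname{range}(J^T)}\ \tfrac12\|c+Jv\|^2\quad\text{s.t.}\quad\|v\|\le r:=\omega\|J^Tc\|. \tag{1}
$$
The step $d=(d^x,d^s)$ and the multiplier $y$ solve the nonsingular system
$$
Wd+J^Ty=-g,\qquad Jd=Jv. \tag{2}
$$
The *tangential step* is $u:=d-v\in\operatorname{null}(J)$. We put $\ell:=\|c\|-\|c+Jv\|\ge0$ and
$$
\tau^{\rm trial}:=\begin{cases}\dfrac{(1-\sigma)\ell}{g^Td+\frac12u^TWu}&\text{if the denominator is positive},\\[2mm] \infty&\text{otherwise.}\end{cases} \tag{3}
$$
The merit function is $\phi(z,\tau):=\tau f(z)+\|c(z)\|$. With a subscript $k$ denoting evaluation at $z_k$, the reduction in its model is
$$
\Delta m_k(d,\tau):=-\tau g_k^Td+\|c_k\|-\|c_k+J_kd\| .
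$$

**Algorithm 1** (from [3]). The parameters are $\tau_{-1},\omega,\zeta>0$ and $\sigma,\delta_\tau,\eta_s,\eta_\phi\in(0,1)$. Start from $z_0$ with $s_0>0$ and $c(z_0)\ge0$. For $k=0,1,\dots$:

1. Choose $W_k$, and compute $v_k,d_k,u_k,y_{k+1},\ell_k,\tau_k^{\rm trial}$ from $(g_k,c_k,J_k,W_k)$.
2. Stop if $J_k^Tc_k=0$ and either $c_I(x_k)\not\le0$ or $g_k+J_k^Ty_{k+1}=0$.
3. If $\tau_{k-1}\le\tau_k^{\rm trial}$, set $\tau_k:=\tau_{k-1}$. Otherwise set $\tau_k:=\min\{(1-\delta_\tau)\tau_{k-1},\tau_k^{\rm trial}\}$.
4. Let $\alpha_k^{\max}$ be the largest $\alpha\in(0,1]$ with $\alpha d_k^s\ge-\eta_se$.
5. Put $\hat d_k:=(d_k^x,S_kd_k^s)$ and $\varepsilon_k:=\tau_k\epsilon_f+\epsilon_c$. Let $\alpha_k$ be the first $\alpha$ among $\alpha_k^{\max},\frac12\alpha_k^{\max},\frac14\alpha_k^{\max},\dots$ with
$$
\phi(z_k+\alpha\hat d_k,\tau_k)\le\phi(z_k,\tau_k)-\eta_\phi\alpha\,\Delta m_k(d_k,\tau_k)+(2+\zeta)\varepsilon_k. \tag{4}
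$$
6. Set $x_{k+1}:=x_k+\alpha_kd_k^x$, and reset the slacks by $s_{k+1}:=\max\{s_k+\alpha_kS_kd_k^s,\,-c_I(x_{k+1})\}$.

Applying Steps 1 and 3 to $(\bar g_k,\bar c_k,\bar J_k,W_k)$ along the same iterates, with $\bar\tau_{-1}:=\tau_{-1}$, defines $\bar v_k,\bar d_k,\bar u_k,\bar y_{k+1},\bar\ell_k,\bar\tau_k$. Likewise, $\bar\phi$ and $\Delta\bar m_k$ are formed from noiseless values.

## 4 Analysis of Algorithm 1

### 4.1 Aims of the Analysis

As in [3], we consider a run that does not terminate. Then $d_k\ne0$ for all $k$, since $d_k=0$ would force $v_k=0$, $J_k^Tc_k=0$, and $g_k+J_k^Ty_{k+1}=0$.

Three model reductions appear in the analysis:
$$
\Delta_k:=\Delta m_k(d_k,\tau_k),\qquad\tilde\Delta_k:=\Delta\bar m_k(d_k,\tau_k),\qquad\bar\Delta_k:=\Delta\bar m_k(\bar d_k,\bar\tau_k).
$$
The algorithm observes $\Delta_k$, and its true progress is governed by $\tilde\Delta_k$. The stationarity measure to be bounded is $\bar\Delta_k$. The error terms of [3] are the differences
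$$
E_k^{m,1}:=\Delta_k-\tilde\Delta_k,\qquad E_k^{m,2}:=\tilde\Delta_k-\bar\Delta_k,\qquad E_k^m:=\Delta_k-\bar\Delta_k. \tag{5}
$$

### 4.2 Assumptions and Well-Posedness

Assumption 2.1 and the next two assumptions are in force from here on.

**Assumption 4.1.** *There are $\kappa_W,\sigma_W>0$ such that each $W_k$ is symmetric, $\|W_k\|\le\kappa_W$, and $p^TW_kp\ge\sigma_W\|p\|^2$ for all $p\in\operatorname{null}(J_k)\cup\operatorname{null}(\bar J_k)$.*

**Assumption 4.2.** *The slacks satisfy $\|s_k\|\le s_{\sup}$ for some constant $s_{\sup}$.*

It follows that $\|\bar g_k\|\le g_{\sup}$, $\|\bar c_k\|\le c_{\sup}$, and $\|\bar J_k\|\le J_{\sup}$ for some constants. The last assumption is used only where it is named.

**Assumption 4.3.** *For some $\gamma>\epsilon_J$ and some index $k_J$, one has $\sigma_{\min}(J_k)\ge\gamma$ whenever $k\ge k_J$.*

Steps 4 and 6 keep $s_k>0$. Hence $J_k$ and $\bar J_k$ have full row rank, and all steps are defined. Step 3 gives $0\le\tau_k\le\min\{\tau_{k-1},\tau_k^{\rm trial}\}$, so by (3),
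$$
\Delta_k=-\tau_kg_k^Td_k+\ell_k\ \ge\ \tfrac12\tau_ku_k^TW_ku_k+\sigma\ell_k\ \ge\ 0. \tag{6}
$$
The same holds for the noiseless quantities. It remains to consider the line search, for which we define
$$
\xi_2(\tau):=\max\Big\{\tfrac12(\tau L_g+L_J),\ \frac{\tau\mu}{1-\eta_s}\Big\}.
$$

**Lemma 4.1.** *In every iteration the line search is finite, and*
$$
\alpha_k\ge\frac12\min\left\{\frac{\tilde\Delta_k-\eta_\phi\Delta_k}{\xi_2(\tau_k)\|d_k\|^2},\ \alpha_k^{\max}\right\}.
$$

*Proof.* For $t\ge-\eta_s$ one has $-\log(1+t)\le-\frac{t}{1+t}\le-t+\frac{t^2}{1-\eta_s}$. Together with the Lipschitz bounds and convexity of the norm, this gives, for $\alpha\in(0,\alpha_k^{\max}]$,
$$
\begin{aligned}
\bar f(z_k+\alpha\hat d_k)&\le\bar f_k+\alpha\bar g_k^Td_k+\tfrac12L_g\alpha^2\|d_k^x\|^2+\tfrac{\mu}{1-\eta_s}\alpha^2\|d_k^s\|^2,\\
\|\bar c(z_k+\alpha\hat d_k)\|&\le(1-\alpha)\|\bar c_k\|+\alpha\|\bar c_k+\bar J_kd_k\|+\tfrac12L_J\alpha^2\|d_k^x\|^2 .
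\end{aligned}
$$
Since $|\phi(\cdot,\tau_k)-\bar\phi(\cdot,\tau_k)|\le\varepsilon_k$, it follows that
$$
\phi(z_k+\alpha\hat d_k,\tau_k)-\phi(z_k,\tau_k)\le-\alpha\tilde\Delta_k+\xi_2(\tau_k)\alpha^2\|d_k\|^2+2\varepsilon_k .
$$
Thus (4) holds for all small $\alpha$, because $\zeta\varepsilon_k>0$. It also holds whenever $\xi_2(\tau_k)\alpha\|d_k\|^2\le\tilde\Delta_k-\eta_\phi\Delta_k$. Either $\alpha_k=\alpha_k^{\max}$ or $2\alpha_k$ was rejected, and the bound follows. ∎

### 4.3 Convergence Analysis

We begin by selecting the iterations at which the theorem will be verified.

**Lemma 4.2.** *The set $\mathcal K:=\{k:\ \eta_\phi\alpha_k\Delta_k\le(4+2\zeta)\varepsilon_k\}$ is infinite.*

*Proof.* One has $f_k\ge f_{\rm low}:=f_{\inf}-\epsilon_f-\mu q\log s_{\sup}$, so
$$
\psi_k:=\tau_k(f_k-f_{\rm low})+\|c_k\|\ge0 .
$$
If the reset in Step 6 changes a slack, it increases that slack and makes the corresponding component of $c$ zero. It therefore cannot increase $\phi(\cdot,\tau_k)$. By (4) and $\tau_{k+1}\le\tau_k$,
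$$
\psi_{k+1}\le\psi_k-\eta_\phi\alpha_k\Delta_k+(2+\zeta)\varepsilon_k .
$$
For $k\notin\mathcal K$ this gives $\psi_{k+1}\le\psi_k-(2+\zeta)\epsilon_c$, which cannot hold for all large $k$. ∎

These two lemmas suffice for the first conclusion of the theorem. The second involves constants that come from the next lemma, which concerns only (1) and (2).

For $M\ge1$, call the data $(g,c,J,W)$ *$M$-regular* if all four have norm at most $M$, $\sigma_{\min}(J)\ge1/M$, and $p^TWp\ge\|p\|^2/M$ on $\operatorname{null}(J)$.

**Lemma 4.3.** *If $(g,c,J,W)$ is $M$-regular, then*
$$
\|v\|\lesssim\|c\|\lesssim\ell,\qquad\|u\|\lesssim1,\qquad|g^Td+u^TWu|\lesssim\|c\|. \tag{7}
$$
*If $(\bar g,\bar c,\bar J,W)$ is also $M$-regular, then*
$$
\|d-\bar d\|\lesssim\epsilon:=\|g-\bar g\|+\|c-\bar c\|+\|J-\bar J\|. \tag{8}
$$

*Proof.* Let $P$ be the orthogonal projector onto $\operatorname{null}(J)$, and put $h:=\min\{\omega,M^{-2}\}$ and $\theta:=1-hM^{-2}<1$. The eigenvalues of $JJ^T$, and those of $PWP$ on $\operatorname{null}(J)$, lie in $[M^{-2},M^2]$. Hence each of the symmetric matrices
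$$
I-hJJ^T,\qquad A:=I-P-hJ^TJ,\qquad B:=P-hPWP
$$
has norm at most $\theta$.

Let $\Pi_r$ be the projection onto the ball $\{p:\|p\|\le r\}$. Replacing $p$ by $(I-P)p$ preserves $Jp$ and does not increase $\|p\|$, so $v$ minimizes the objective of (1) over this entire ball. The optimality condition is $v=\Pi_r(v-hJ^T(c+Jv))$. Also $Pv=0$, $Pu=u$, and, by (2), $P(g+Wv+Wu)=0$. Therefore
$$
v=\Pi_r(Av-hJ^Tc),\qquad u=Bu-hP(g+Wv). \tag{9}
$$

To prove (7), note that $\|v\|\le r\le\omega M\|c\|$. The point $-hJ^Tc$ is feasible for (1) and has residual $(I-hJJ^T)c$, so $\ell\ge(1-\theta)\|c\|$. By (9), $(1-\theta)\|u\|\le h\|g+Wv\|\lesssim1$. Finally, $u^T(g+Wv+Wu)=0$ gives
$$
g^Td+u^TWu=(g-Wu)^Tv=O(\|c\|).
$$

To prove (8), use $\|(I-P)p\|\le M\|Jp\|$ and $\bar J\bar P=0$ to get
$$
\|(I-P)\bar P\|\le M\|(J-\bar J)\bar P\|\le M\epsilon .
$$
Exchanging the two data sets and transposing gives $\|P(I-\bar P)\|\le M\epsilon$. Hence $P-\bar P=P(I-\bar P)-(I-P)\bar P=O(\epsilon)$. As all data are bounded by $M$, the differences $A-\bar A$, $B-\bar B$, $J^Tc-\bar J^T\bar c$, and $r-\bar r$ are also $O(\epsilon)$.

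Now subtract the two instances of (9). The point $\Pi_r(p)$ is 1-Lipschitz in each of $p$ and $r$, and $\bar v,\bar u=O(1)$ by (7). Thus
$$
\|v-\bar v\|\le\theta\|v-\bar v\|+O(\epsilon),\qquad
\|u-\bar u\|\le\theta\|u-\bar u\|+hM\|v-\bar v\|+O(\epsilon).
$$
Since $\theta<1$, this proves (8). ∎

Under Assumption 4.3, one has $\sigma_{\min}(\bar J_k)\ge\gamma-\epsilon_J$ for $k\ge k_J$. For such $k$, both the noisy and the noiseless data are $M_0$-regular, where
$$
M_0:=\max\{1,\ g_{\sup}+\epsilon_g,\ c_{\sup}+\epsilon_c,\ J_{\sup}+\epsilon_J,\ \kappa_W,\ \sigma_W^{-1},\ (\gamma-\epsilon_J)^{-1}\}.
$$
This number does not grow when the noise bounds are reduced. The finitely many earlier Jacobians have full row rank, so some $M_1\ge M_0$ serves for all $k$.

**Corollary 4.1.** *Under Assumption 4.3, there exist $\bar\tau>0$, $\xi_d>0$, $\epsilon_d\ge0$, and an index $k_{\bar\tau}$ such that*
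$$
\bar\tau_k=\bar\tau\ \ (k\ge k_{\bar\tau}),\qquad\xi_d\|\bar d_k\|^2\le\bar\Delta_k\ \ (k\ge0),\qquad\|d_k-\bar d_k\|\le\epsilon_d\ \ (k\ge k_J). \tag{10}
$$
*One can take $\epsilon_d\lesssim\epsilon_g+\epsilon_c+\epsilon_J$, with $M=M_0$.*

*Proof.* The claims about $\epsilon_d$ follow from (8). For the rest, take $M=M_1$. By (7), a positive denominator in (3) is at most $g^Td+u^TWu\lesssim\ell$, so $\bar\tau_k^{\rm trial}\gtrsim1$. Whenever $\bar\tau_k\ne\bar\tau_{k-1}$, Step 3 gives
$$
(1-\delta_\tau)\bar\tau_k^{\rm trial}\le\bar\tau_k\le(1-\delta_\tau)\bar\tau_{k-1}.
$$
Hence $\bar\tau_k\gtrsim1$, and $\bar\tau_k$ changes only finitely often. By (6) and (7), $\bar\Delta_k\gtrsim\|\bar u_k\|^2+\|\bar c_k\|$ and $\|\bar v_k\|^2\lesssim\|\bar c_k\|^2\lesssim\|\bar c_k\|$. The same reasoning applies to the noisy data, so
$$
\|\bar d_k\|^2+\|\bar c_k\|\lesssim\bar\Delta_k,\qquad\|d_k\|^2+\|c_k\|\lesssim\Delta_k . \tag{11}
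$$
The first of these inequalities provides $\xi_d$. ∎

We can now prove Theorem 1 of [3]. In its statement, a fraction with denominator zero is read as $\infty$.

**Theorem 1.** *Let Assumptions 2.1, 4.1, and 4.2 hold, and let Algorithm 1 run without terminating.*

*(a) Every $k$ in the infinite set $\mathcal K$ satisfies*
$$
\bar\Delta_k\le\max\left\{\frac{2\big(\eta_\phi E_k^{m,1}-(1-\eta_\phi)E_k^{m,2}\big)}{1-\eta_\phi},\ -2E_k^m,\ \frac{4(4+2\zeta)\varepsilon_k}{\hat\alpha_k\eta_\phi}\right\}, \tag{12}
$$
*where*
$$
\hat\alpha_k:=\min\left\{\frac{(1-\eta_\phi)\bar\Delta_k}{2\xi_2(\tau_k)\|d_k\|^2},\ \alpha_k^{\max}\right\}.
$$

*(b) Let Assumption 4.3 hold as well. Take any constants satisfying (10), and any $\hat\tau$ with $\max\{\tau_k,|\tau_k-\bar\tau_k|\}\le\hat\tau$ for all large $k$, such as the initial merit parameter $\tau_{-1}$. Define*
$$
D_k:=\epsilon_d+(\bar\Delta_k/\xi_d)^{1/2},\qquad
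\bar\alpha_k:=\min\left\{\frac{(1-\eta_\phi)\xi_d\bar\Delta_k}{4\xi_2(\tau_k)(\bar\Delta_k+\xi_d\epsilon_d^2)},\ \alpha_k^{\max}\right\},
$$
$$
R_{k,1}:=2\epsilon_c+(\hat\tau\epsilon_g+\epsilon_J)D_k,\qquad R_{k,2}:=J_{\sup}\epsilon_d+\hat\tau g_{\sup}D_k .
$$
*Then every sufficiently large $k\in\mathcal K$ satisfies $\bar\Delta_k=\Delta\bar m_k(\bar d_k,\bar\tau)\le\max\{\rho_{k,1},\rho_{k,2},\rho_{k,3}\}$, where*
$$
\rho_{k,1}:=2\Big(\frac{\eta_\phi}{1-\eta_\phi}R_{k,1}+R_{k,2}\Big),\qquad\rho_{k,2}:=2(R_{k,1}+R_{k,2}),\qquad\rho_{k,3}:=\frac{4(4+2\zeta)\varepsilon_k}{\bar\alpha_k\eta_\phi}.
$$

*Proof.* Fix $k\in\mathcal K$. Both bounds are trivial if $\bar\Delta_k=0$, so let $\bar\Delta_k>0$.

(a) Suppose that $\bar\Delta_k$ exceeds the first two entries in (12). By (5), this says exactly that
$$
\tilde\Delta_k-\eta_\phi\Delta_k>\tfrac12(1-\eta_\phi)\bar\Delta_k\qquad\text{and}\qquad\Delta_k>\tfrac12\bar\Delta_k .
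$$
The first inequality and Lemma 4.1 give $\alpha_k\ge\frac12\hat\alpha_k$. With the second, we obtain
$$
\tfrac14\eta_\phi\hat\alpha_k\bar\Delta_k\le\eta_\phi\alpha_k\Delta_k\le(4+2\zeta)\varepsilon_k ,
$$
so $\bar\Delta_k$ is at most the third entry.

(b) Let $k$ be large enough that (10) and the bound by $\hat\tau$ apply. Then $\|d_k\|\le\epsilon_d+\|\bar d_k\|\le D_k$, and the triangle inequality gives
$$
|E_k^{m,1}|\le2\epsilon_c+(\tau_k\epsilon_g+\epsilon_J)\|d_k\|\le R_{k,1}, \tag{13}
$$
$$
|E_k^{m,2}|\le(\tau_kg_{\sup}+J_{\sup})\epsilon_d+|\tau_k-\bar\tau_k|\,g_{\sup}\|\bar d_k\|\le R_{k,2}.
$$
Moreover, $\|d_k\|^2\le2(\epsilon_d^2+\bar\Delta_k/\xi_d)$, so $\hat\alpha_k\ge\bar\alpha_k$. The three entries in (12) are therefore at most $\rho_{k,1}$, $\rho_{k,2}$, and $\rho_{k,3}$, respectively. ∎

We add some remarks on how this compares with the statement and proof in [3].

- The thresholds are those of [3], with terms regrouped. In the notation used there, $R_{k,1}=e_1^{m,1}+e_2^{m,1}(\bar\Delta_k/\xi_d)^{1/2}$ and $R_{k,2}=c_1^{m,2}+c_2^{m,2}(\bar\Delta_k/\xi_d)^{1/2}$. Our $\hat\tau$ is written there as $\tau_0$ and called the initial merit parameter. The two inequalities we require of it are the ones used in [3, Corollary 4.3].

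- Read literally, the formulas in [3] have two slips of notation. The value $\tau_0$ obtained after the first update is not shown to bound $|\tau_k-\bar\tau_k|$. Also, after $\rho_{k,3}$ is defined through $\bar\alpha_k$ as above, it is expanded with $\xi_2(\bar\tau)$ in place of $\xi_2(\tau_k)$. The literal version follows too, because $\xi_d$ and $\epsilon_d$ are only asserted to exist. Indeed, $\tau_0>0$ by the proof of Corollary 4.1, so we may put $\lambda:=\tau_{-1}/\min\{\tau_0,\bar\tau\}\ge1$. The pair $(\xi_d/\lambda^2,\lambda\epsilon_d)$ still satisfies (10). Since $\lambda\tau_0\ge\tau_{-1}$ and $\lambda\xi_2(\bar\tau)\ge\xi_2(\tau_k)$, the literal thresholds for this pair are at least ours for $(\xi_d,\epsilon_d)$ and $\hat\tau=\tau_{-1}$.

- The proof in [3] applies the monotonicity of the slack reset to $\bar\phi$, although it is established only for $\phi$. Lemma 4.2 avoids this step by working with $\phi$ alone.

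As [3] points out, the term $\hat\tau g_{\sup}D_k$ does not vanish with the noise. It comes from comparing $\tau_k$ with $\bar\tau_k$. The following supplement, which is not needed for Theorem 1, avoids that comparison. Its constants depend on $M_1$, and hence on the Jacobians before iteration $k_J$. If $k_J=0$, one can take $M_1=M_0$.

**Corollary 4.2.** *Under Assumption 4.3, and with $M=M_1$, every $k\in\mathcal K$ satisfies*
$$
\|\bar g_k+\bar J_k^T\bar y_{k+1}\|^2+\|\bar c_k\|\ \lesssim\ \bar\Delta_k\ \lesssim\ \nu:=\epsilon_f+\epsilon_c+\epsilon_g^2+\epsilon_J^2 .
$$

*Proof.* The first inequality follows from (11), since $\bar g_k+\bar J_k^T\bar y_{k+1}=-W_k\bar d_k$.

We next show that $\Delta_k\lesssim\nu$. The first inequality in (13) holds for every $k$. If $E_k^{m,1}\ge\frac12(1-\eta_\phi)\Delta_k$, then it combines with (11) to give $\Delta_k\lesssim\epsilon_c+(\epsilon_g+\epsilon_J)\Delta_k^{1/2}$, and so $\Delta_k\lesssim\nu$. Otherwise,
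$$
\tilde\Delta_k-\eta_\phi\Delta_k>\tfrac12(1-\eta_\phi)\Delta_k\gtrsim\|d_k\|^2 .
$$
By (7), $\alpha_k^{\max}\ge\min\{1,\eta_s/\|d_k\|\}\gtrsim1$. Lemma 4.1 then gives $\alpha_k\gtrsim1$, and $k\in\mathcal K$ gives $\Delta_k\lesssim\varepsilon_k\lesssim\nu$.

Finally, $\|\bar u_k\|\le\|\bar d_k\|$ by orthogonality, and $\epsilon_c\le M_1$. Applying (7), (8), and (11) in turn,
$$
\bar\Delta_k\le\tau_{-1}|\bar g_k^T\bar d_k|+\|\bar c_k\|\lesssim\|\bar d_k\|^2+\|\bar c_k\|\lesssim\|d_k\|^2+\|c_k\|+\nu\lesssim\nu .\qquad∎
$$

## 5 Conclusion and Future Work

Both conclusions of the theorem in [3] follow from a step-size bound, a telescoping argument, and a contraction estimate. They hold at infinitely many iterations and without Assumption 4.4 of that paper. Like the original analysis, ours treats a single barrier subproblem and assumes bounded slacks. It remains to be seen whether that assumption can be removed, and how the constants behave as the barrier parameter decreases.
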